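# Near-Optimal Evaluation Complexity of Derivative-Free Optimization for Quadratics with Outlying or Clustered Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix adaptation evolution strategies spend function evaluations on learning the axes of an ill-conditioned objective. We determine how much of this expense is unavoidable for convex quadratics in dimension $n$ with known spectral bounds. Suppose that the Hessian has condition number $\kappa$ once $a$ large and $b$ small eigenvalues are removed. Then $\tilde{\mathcal O}(\min\{n^2,\,a^2+n(b+1)\sqrt\kappa\})$ evaluations suffice, even under polynomially small bounded noise. We prove a matching lower bound for all randomized methods with exact values, provided that $a+b\le n/2$, $\kappa$ exceeds an absolute constant, and the outliers may lie a polynomial factor away from the rest. Thus each small eigenvalue costs as much as a complete solve. In contrast, up to $\sqrt n$ large eigenvalues cost only logarithmic factors, although learning a matrix that removes them can take $\Omega(an)$ evaluations at logarithmic precision. For exact values, we also determine the complexity, up to logarithmic factors, for any fixed number of polynomially separated eigenvalue clusters whose relative widths exceed an absolute constant.

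## 1 Introduction

We study the derivative-free optimization (DFO) problem
$$\min_{x\in\mathbb R^n}f(x),$$
in which a method sees only values $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\omega$. Values are exact ($\omega=0$) unless stated otherwise.

Matrix adaptation evolution strategies (`MAES`) [2, 3] and their limited-memory variants [4] learn a transformation matrix that makes $f$ well conditioned. Kimiaei and Yousefi [1] fix this matrix to the identity and prove complexity bounds for the resulting method, `DAES`. In their experiments it leads a matrix-adapting solver at small budgets and is overtaken later. This raises a question about all DFO methods: which kinds of ill-conditioning force a method to pay the price of learning the axes? The standard test cases are quadratics with a few short axes (large eigenvalues) or a few long axes (small eigenvalues).

Accelerated random search [5] and its spectral refinement [6] have bounds that grow polynomially with the size of such outliers. Conjugate gradients with finite differences avoid this dependence. They need $\tilde{\mathcal O}(a+(b+1)\sqrt\kappa)$ gradients [7], at $\mathcal O(n)$ evaluations each. For an explicitly given matrix with $a$ large outliers and $\kappa=\mathcal O(1)$, Dereziński and Sidford [8] obtain running time $\tilde{\mathcal O}(n^2+a^{2.372})$ by recursive preconditioning, in a model where reading the whole matrix is affordable.

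On the side of lower bounds, Braverman et al. [9] used Wishart matrices for gradient queries. Dorn et al. [10] recently proved the bound $\Omega(n\min\{n,\sqrt\kappa\})$ for exact function values without outliers. Applied to diagonal blocks, it charges only $a^2+b^2$ for the outliers.

### 1.1 Our Contribution

We close both gaps. Under the conditions of Corollary 2, the evaluation complexity is
$$\tilde\Theta\big(\min\{n^2,\ a^2+n(b+1)\sqrt\kappa\}\big).\tag{1}$$

A general law lies behind (1). Let the spectrum consist of $J$ separated clusters, listed from the top, where cluster $j$ has $n_j$ eigenvalues and relative width $\kappa_j$. Define, from the bottom up,
$$s_{J+1}:=1,\qquad q_j:=\min\{n_j,\sqrt{\kappa_j}\,s_{j+1}\},\qquad s_j:=s_{j+1}+q_j.\tag{2}$$
For fixed $J$ and widths above an absolute constant, the complexity is $\tilde\Theta(\sum_jq_j)$ gradients and
$$\tilde\Theta\Big(\sum_jn_jq_j\Big)\tag{3}$$
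function values (Theorems 2 and 3, Remark 1). A gradient step spent on a cluster therefore costs the size of that cluster, not the dimension.

The lower bound follows the scheme of [10], which combines a trace identity with a comparison of $\mathbb EH^{-1}$ and $(\mathbb EH)^{-1}$ on affine slices. The new ingredients are a two-exponent distribution whose hardness is the *product* of $n$, $b$ and $\sqrt\kappa$, a comparison inequality for it, and a rescaling that produces prescribed clusters. The upper bound combines deflation and balancing [11, 12], randomized range finding [13], and subspace-constrained random descent (compare [14]). The point is to arrange them so that the large eigenvectors are never computed.

### 1.2 Notation and Organization

We write $\|x\|_H^2:=x^THx$, and also use $\|\cdot\|_H$ for the induced operator norm. The relation $A\asymp B$ means $B/C\preceq A\preceq CB$ for a constant $C$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Tildes hide powers of $\log(nK/\varepsilon)$, where $n\ge2$, $K$ bounds the full condition number, and $\varepsilon\le1/2$ is the relative accuracy. In upper bounds for clusters, constants and these powers may depend on $J$.

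Section 2 introduces the method. Section 3 gives the upper and lower bounds, and Section 4 concludes. The upper bounds are proved in Appendix A.

## 2 `CSR`: A New DFO Method

We describe *clusterwise subspace recombination* (`CSR`) for
$$f(x)=f(0)-r^Tx+\tfrac12x^THx,\qquad H\succ0,\qquad x^0=0.\tag{4}$$
It uses function values rather than ranks. Within each phase, $H$ and $n$ denote the current matrix and its order. The $C_i$ are sufficiently large constants.

### 2.1 Symmetric Sampling

The vector $r$ is read from the values $f(\pm e_i)$. Two symmetric pairs give a **probe**
$$y^THz=\tfrac14\big(f(y+z)+f(-y-z)-f(y-z)-f(z-y)\big).$$
We normalize $y$ and $z$ first, so all queries lie in the ball of radius $2$. A product with $H$ costs $n$ probes. For known $W$ and $\gamma$, a probe of $W^THW+\gamma I$ costs one probe of $H$.

A **solver** for $H$ is a procedure that, after a setup, applies a fixed symmetric matrix $B$ with $\frac34H^{-1}\preceq B\preceq H^{-1}$. A **step** is an update $x\leftarrow x+F(r-Hx)$ with $F$ symmetric. It multiplies the error by the $H$-self-adjoint matrix $I-FH$.

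Suppose that a sequence of steps has error operator $E$ with $\|E\|_H\le1/2$. Running it forward and then backward gives the error operator $E^*E$, where $E^*$ is the $H$-adjoint. Started at $x=0$, this is a solver.

### 2.2 Mutation Phase

Let $H\succeq\gamma I$ have at most $a$ eigenvalues above $2\gamma$, and put $m:=C_0(a+1)$. If $m\ge n$, read off $H$ and invert it. Otherwise draw a uniformly random $n\times m$ matrix $W$ with orthonormal columns and probe $W^THW$. Draw Gaussian $n\times m$ populations $Z_t$, and set
$$F_0:=W(W^THW)^{-1}W^T,\qquad F_t:=\frac{Z_tZ_t^T}{C_1\gamma n},\qquad 1\le t\le\Big\lceil C_2\frac nm\log n\Big\rceil.$$
The sequence of steps is $F_0,F_1,F_0,F_2,\dots,F_0$. Each step costs $m$ probes.

### 2.3 Recombination Phase

Suppose that we can apply a matrix $B\succ0$ such that $BH$ has spectrum in $(0,1]$. Suppose also that all but $b$ of its eigenvalues lie in $[1/\kappa,1]\cup[t/C,t]$, where $\kappa\ge2$ and $(nK)^{-\mathcal O(1)}\le t\le1$ are known. With the Chebyshev polynomial $T_p$, put
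$$\pi(x):=\Big(1-\frac xt\Big)^{k}\frac{T_p(y(x))}{T_p(y(0))},\qquad y(x):=\frac{1+1/\kappa-2x}{1-1/\kappa},$$
where $k:=\lceil C_3\log(nK)\rceil$ and $p:=\lceil C_4\sqrt\kappa\log^2(nK)\rceil$. If the second interval is absent, take $k:=0$ and $p:=\lceil C_4\sqrt\kappa\log(nK)\rceil$.

The setup draws a Gaussian $n\times b$ matrix $G$, computes an orthonormal basis $Z$ of the range of $\pi(BH)G$, and probes $Z^THZ$. The sequence has two steps: the polynomial iteration with error operator $\pi(BH)$, and then $F=Z(Z^THZ)^{-1}Z^T$.

### 2.4 Compression Phase

Let $H$ have $k$ eigenvalues of size $\Omega(n\gamma)$ and all others of size $\Theta(\gamma)$, with $m:=C_0k\le n/4$. Draw $W$ as above. Iterating a solver for $H_W:=W^THW$ for $C_5\log(nK)$ steps applies a symmetric approximation $F$ of $H_W^{-1}$. Set
$$B:=WFW^T+\frac m{n\gamma}(I-WFW^TH)(I-WFW^TH)^T.\tag{5}$$
Pass a constant multiple of $B$ to the recombination phase, with $b=0$, $\kappa=\mathcal O(1)$ and $t=\Theta(m/n)$.

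### 2.5 The `CSR` Algorithm

`CSR` builds a solver for $H$ and takes $\mathcal O(\log\varepsilon^{-1})$ steps with it. Each step divides the $H$-norm of the error by at least $4$.

***Outliers.*** If all but $a$ large and $b$ small eigenvalues lie in $[\mu,L]$, apply the mutation phase to $H+LI$. Pass the resulting solver, as $B$, to the recombination phase for $H$.

***Clusters.*** Let cluster $j$ lie in $[l_j,u_j]$, and put $m_j:=n_1+\dots+n_j$. Call Algorithm 1 with $(J,H,1)$.

**Algorithm 1.** Solver at level $j$. *Input:* $j$, a matrix $H_j$ of order $d_j$, and a scale $\sigma_j$.

1. If $s_j\ge m_j$, read off $H_j$ and return its inverse.
2. Put $H^+:=H_j+\sigma_ju_jI$, and construct $B\asymp(H^+)^{-1}$ with $B\preceq(H^+)^{-1}$:
   - if $j=1$, take a multiple of $I$;
   - if $d_j\le4C_0m_{j-1}$, recurse on $(j-1,H^+,\sigma_j)$;
   - otherwise compress $H^+$ with $m=C_0m_{j-1}$, recursing on $(j-1,W^TH^+W,\sigma_jm/d_j)$.
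3. Apply the recombination phase to $B$ and $H_j$. Use $(\kappa,b)=(\mathcal O(\kappa_j),0)$ if $q_j<n_j$, and $(\kappa,b)=(\mathcal O(1),n_j)$ otherwise.

## 3 Analytical Study of `CSR`

### 3.1 Assumptions

**Assumption $(\mathbf A_Q)$.** The function $f$ has the form (4), with the spectrum of $H$ in $[\lambda_-,\lambda_+]$. Put $K:=\lambda_+/\lambda_-$.

**Assumption $(\mathbf A_O)$.** At most $a$ eigenvalues exceed $L$ and at most $b$ are below $\mu$, where $\lambda_-\le\mu\le L\le\lambda_+$. Put $\kappa:=L/\mu$.

**Assumption $(\mathbf A_C)$.** Exactly $n_j\ge1$ eigenvalues lie in $[l_j,u_j]\subseteq[\lambda_-,\lambda_+]$, where $\sum_{j=1}^Jn_j=n$ and $l_j\ge n^2u_{j+1}$. Put $\kappa_j:=u_j/l_j$.

A method knows these parameters, but not $H$ or $r$. Its queries and output are arbitrary Borel functions of a random seed and the earlier answers. Arithmetic is exact and is not counted. With $x^*:=H^{-1}r$, an output $\hat x$ is **successful** if
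$$f(\hat x)-f(x^*)\le\varepsilon\big(f(0)-f(x^*)\big),\quad\text{that is,}\quad\|\hat x-x^*\|_H^2\le\varepsilon\|x^*\|_H^2.\tag{6}$$
We write $N_f$ for a worst-case evaluation budget.

### 3.2 Upper Complexity Bounds

Lemmas 1–3 hold under the hypotheses of the corresponding phases. Each fails with at most any prescribed constant probability.

**Lemma 1 (Mutation).** *The mutation phase yields a solver with $\mathcal O((a+1)^2)$ probes of setup and $\mathcal O(n\log n)$ probes per application.*

**Proof:** See Appendix A.1.

**Lemma 2 (Recombination).** *The recombination phase yields a solver. Its setup uses $\mathcal O(b\deg\pi)$ products with $B$ and $H$, and each application uses $\mathcal O(\deg\pi)$.*

**Proof:** See Appendix A.2.

**Lemma 3 (Compression).** *Up to constant factors, the $k$ largest eigenvalues of $H_W$ are $m/n$ times those of $H$, and the others equal $\gamma$. The compression phase yields a solver for $H$. Each application uses $\tilde{\mathcal O}(1)$ products with $H$ and calls to the solver for $H_W$.*

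**Proof:** See Appendix A.3.

**Theorem 1 (Outliers).** *Under $\mathbf A_Q$ and $\mathbf A_O$, `CSR` is successful with probability at least $2/3$, with*
$$N_f=\mathcal O\Big(a^2+n\sqrt\kappa\,\big(b+\log\varepsilon^{-1}\big)\log^2(nK)\Big).$$
*There is an absolute constant $C$ such that the same holds for noise $\omega\le\lambda_-(\varepsilon/(nK))^C$, with $Cn\omega^2/\lambda_-$ added to the permitted objective error.*

**Proof:** See Appendix A.4.

Reading off $H$ gives the alternative bound $\mathcal O(n^2)$. The noise tolerance also extends the result to nonquadratic functions that one fixed matrix makes well conditioned.

**Corollary 1 (Nonquadratic objectives).** *Let $f$ have a Lipschitz Hessian with a known constant. Let $H:=\nabla^2f(0)$ satisfy the spectral bounds in $\mathbf A_Q$ and $\mathbf A_O$, and let $H/\tau\preceq\nabla^2f\preceq\tau H$ for a known $\tau$. For any $\delta>0$, the objective accuracy in (6), up to an additive $\delta$, is reached with probability at least $2/3$ using $\mathcal O\big(a^2+n\sqrt\kappa(b+\tau^2\log\varepsilon^{-1})\log^2(nK)\big)$ exact values.*

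**Proof:** See Appendix A.5.

**Theorem 2 (Clusters).** *Under $\mathbf A_Q$ and $\mathbf A_C$ with fixed $J$, `CSR` is successful with probability at least $2/3$, with $N_f=\tilde{\mathcal O}(\sum_jn_jq_j)$.*

**Proof:** See Appendix A.6.

### 3.3 Lower Complexity Bounds

We first define a hard distribution. We then show that few measurements cannot reveal a direction in which $H^{-1}$ is large, whereas a successful output is such a direction. Finally, we rescale the distribution to fit the clusters. All constants in this subsection are absolute.

#### 3.3.1 The Hard Distribution

Let $\mathcal W_k(\nu)$ be the law of $X=GG^T$ for a Gaussian $k\times\nu$ matrix $G$. We use two standard facts.

- **(W1)** For a fixed unit vector $v$, $1/(v^TX^{-1}v)\sim\chi^2_{\nu-k+1}$ [15, Section 3.2].
- **(W2)** If $p:=\nu-k\ge5$, the spectrum of $X$ lies in $[p^2/(C_W\nu),\,C_W\nu]$ except with probability $10^{-p}$ [13, Section 10].

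Let $d=k+b$, and write
$$H=\begin{pmatrix}A&A^{1/2}G\\G^TA^{1/2}&G^TG+M\end{pmatrix},\qquad S:=\begin{pmatrix}A^{-1}&0\\0&0\end{pmatrix},\qquad T:=H^{-1}-S,$$
where $A$ has order $k$. Block inversion gives $T=VM^{-1}V^T$ with $V=\binom{-A^{-1/2}G}{I}$, and
$$SHS=S,\quad THT=T,\quad SHT=0,\quad\operatorname{tr}(SH)=k,\quad\operatorname{tr}(TH)=b.\tag{7}$$
The first $k$ rows of $HT$ vanish.

Choose integers satisfying
$$b\ge1,\qquad\max\{b,2\}\le\alpha\le k/6,\qquad\text{and either }\beta=2\text{ or }(\beta,b)=(\alpha,1).\tag{8}$$
Give $H\succ0$ the Riesz distribution [16], with density proportional to $e^{-\Psi}$, where
$$\Psi:=\tfrac12\operatorname{tr}H-(\alpha-\beta)\log\det A-\beta\log\det H.\tag{9}$$
The function $\Psi$ is convex, and $\nabla\Psi=\frac12I-R$ with $R:=\alpha S+\beta T$. The change of variables to $(A,G,M)$ has Jacobian $(\det A)^{b/2}$. Hence these three matrices are independent, with
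$$A\sim\mathcal W_k(k+2\alpha+b+1),\qquad G\text{ Gaussian},\qquad M\sim\mathcal W_b(b+2\beta+1).\tag{10}$$
We fix $f(0)=0$ and $r=e_d$, so that a function value is a linear measurement of $H$.

**Lemma 4 (Size of the instance).** *Put $\Xi:=bk/(\alpha\beta)$. Then $\mathbb E(\operatorname{tr}T)^2=\mathcal O(\Xi^2)$ and $\mathbb E\|H\|^2=\mathcal O(k^2)$. With probability at least $0.9$,*
$$\|H^{-1}\|\le C\,\Xi\qquad\text{and}\qquad\|x^*\|^2\ge\Xi\,\|x^*\|_H^2/C.\tag{11}$$

*Proof.* For a fixed unit vector $v$, (W1) shows that $\|A^{-1/2}Gv\|^2$ is a ratio $\chi^2_k/\chi^2_{2\alpha+b+2}$ of independent variables. Its $L^2$ norm is $\mathcal O(k/\alpha)$. Likewise, $\operatorname{tr}M^{-1}$ has $L^2$ norm $\mathcal O(b/\beta)$. Expanding $\operatorname{tr}T$ in an eigenbasis of $M$ and using independence proves the first bound. The second follows from $\|H\|\le\|A\|+\|G\|^2+\|M\|$.

By (W2) and Markov's inequality, $\|H^{-1}\|\le\|A^{-1}\|+\operatorname{tr}T=\mathcal O(k/\alpha^2+\Xi)=\mathcal O(\Xi)$ with probability at least $0.95$.

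Next, $x^*=VM^{-1}e_b$ and $\|x^*\|_H^2=1/\zeta$ with $\zeta\sim\chi^2_{2\beta+2}$. Block inversion of $M$ shows that $\zeta^2\|M^{-1}e_b\|^2$ is distributed as $1+\chi^2_{b-1}/\chi^2_{2\beta+3}$. In both cases of (8), this is $\Omega(b)$ with probability at least $0.99$. Hence, with probability at least $0.95$, we have $\|x^*\|^2=\Omega(bk/(\alpha\zeta^2))$ and $\zeta=\mathcal O(\beta)$. This proves (11). ∎

#### 3.3.2 Posterior Inequalities

Condition on the seed and on $N$ adaptive linear measurements. Each measurement is determined by the past. By induction, the posterior is therefore the density $e^{-\Psi}$ restricted to an affine slice of codimension at most $N$, as in [10]. Bars denote posterior means. All means used below are finite, because the density contains the factor $(\det H)^2e^{-\operatorname{tr}H/2}$.

Put
$$h:=\frac{d+1}2,\qquad m:=2(\alpha+h),\qquad\theta:=\frac{\beta+h}{\alpha+h}\ge\frac34,\qquad Y:=2(\alpha\bar S+\theta\beta\bar T).$$

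**Lemma 5 (Comparison on slices).** *On every slice, $Y\preceq4m\bar H^{-1}$. Moreover, $z^TYz\le m\,z^T\bar H^{-1}z$ for all $z$ in a subspace of codimension at most $b$.*

The Wishart case $\alpha=\beta$ is due to [10]. The variance estimate below uses the $L^2$ method for matrix-valued weights of Raufi [17] and Cordero-Erausquin [18].

*Proof.* **Step 1: algebra.** Let $(H_i)$ be an orthonormal basis of the symmetric matrices whose first elements span the directions of the slice. Write $\partial_i$ for the derivative along $H_i$. For every square matrix $X$,
$$\sum_iH_iXH_i=\tfrac12\big(X^T+(\operatorname{tr}X)I\big).\tag{12}$$
For families $\Phi=(\phi_i)$ of vectors in $\mathbb R^d$, define the positive semidefinite form
$$\mathcal Q(\Phi,\Phi'):=\sum_{i,j}(\partial_{ij}\Psi)\,\phi_i^TH\phi_j'+\Big(\sum_iH_i\phi_i\Big)^TH^{-1}\Big(\sum_jH_j\phi_j'\Big).$$

Fix $z$, and put $R':=R+hH^{-1}$, $F:=R'z$ and $\Phi^z:=(H_iz)_i$. Since $\sum_i(\partial_{ij}\Psi)H_i=-\partial_jR$ and $\sum_iH_i^2=hI$,
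$$\mathcal Q(\Phi^z,\Phi)=-\sum_j(\partial_jF)^TH\phi_j.\tag{13}$$
We have $\partial_jS=-SH_jS$, so (7) and (12) give $-\sum_j(\partial_jS)HH_j=\frac{k+1}2S$. The same computation with $H^{-1}$ in place of $S$ gives $hH^{-1}$. Since $R'$ is a nonnegative combination of $S$ and $H^{-1}$,
$$\mathcal Q(\Phi^z,\Phi^z)\le h\,z^TR'z.\tag{14}$$

**Step 2: a variance bound.** We claim that
$$\overline{F^THF}-\big\|\overline{HF}\big\|_{\bar H^{-1}}^2\le\overline{\mathcal Q(\Phi^z,\Phi^z)}.\tag{15}$$
This is trivial if the slice is a point. Otherwise, by dominated convergence, it suffices to prove it for the density restricted to a sublevel set $\mathcal D$ of $\Psi$ in the slice. This set is smooth, bounded and convex. In this step, derivatives are taken along the slice.

Put $g:=e^{-\Psi}H$ and $v:=F-\bar H^{-1}\overline{HF}$. Then $\int gv=0$, and the left side of (15) equals $\int v^Tgv\big/\int e^{-\Psi}$. By the Lax–Milgram theorem, we can solve
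$$\sum_i\partial_i(g\,\partial_i\phi)=gv\quad\text{in }\mathcal D,\qquad\partial_\nu\phi=0\quad\text{on }\partial\mathcal D,$$
where $\nu$ is the outer normal. Equivalently, $v=\sum_i(\partial_i+\Gamma_i)\partial_i\phi$ with $\Gamma_i:=g^{-1}\partial_ig$. The principal part is the Laplacian, so scalar Neumann regularity makes $\phi$ smooth up to the boundary.

Let $\Phi=(\partial_i\phi)$, extended by zero for indices outside the slice. Integration by parts and (13) give
$$\int v^Tgv=-\int\sum_j(\partial_jv)^Tg\,\partial_j\phi=\int\mathcal Q(\Phi^z,\Phi)e^{-\Psi}.\tag{16}$$
Now insert the equation for $v$ in the middle term, and use $\partial_j\Gamma_i=-(\partial_{ij}\Psi)I-H^{-1}H_jH^{-1}H_i$. A second integration by parts gives
$$\int v^Tgv=\int\mathcal Q(\Phi,\Phi)e^{-\Psi}+\int\sum_{i,j}(\partial_{ij}\phi)^Tg\,\partial_{ij}\phi-\int_{\partial\mathcal D}\sum_{i,j}\nu_i(\partial_{ij}\phi)^Tg\,\partial_j\phi.$$
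Differentiating the boundary condition tangentially turns the last term, including its sign, into $\int_{\partial\mathcal D}\sum_{s,t}g_{st}\,\mathrm{II}(\nabla\phi^s,\nabla\phi^t)$. Here $\phi^s$ are the components of $\phi$, and $\mathrm{II}$ is the second fundamental form. This term is nonnegative by convexity. Thus $\int\mathcal Q(\Phi,\Phi)e^{-\Psi}\le\int v^Tgv$, and the Cauchy–Schwarz inequality in (16) proves (15).

**Step 3: conclusion.** By (7),
$$R'HR'-hR'=\alpha(\alpha+h)S+\beta(\beta+h)T.$$
Hence (14) and (15) yield
$$\tfrac m4\,z^TYz\le\big\|\overline{HR'}\,z\big\|_{\bar H^{-1}}^2.\tag{17}$$
We have $\overline{HR'}=\frac m2I-(\alpha-\beta)\overline{HT}$, and $\overline{HT}$ has rank at most $b$. On its kernel, (17) is the second assertion.

For general $z$, write $\overline{HR'}=(\beta+h)I+(\alpha-\beta)\overline{HS}$. The left side of (15) is nonnegative for any vector function. Applied to $Sz$, this gives $\|\overline{HS}z\|^2_{\bar H^{-1}}\le z^T\bar Sz$. Thus the right side of (17) is at most $\frac{m^2}2z^T\bar H^{-1}z+\alpha\,z^TYz$. Since $\alpha\le m/8$, the first assertion follows. ∎

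**Proposition 1 (Information bound).** *There are constants $r_0\ge6$ and $\varepsilon_0>0$ with the following property. Let (8) hold with $\alpha\le k/r_0$, and draw $H$ from (9). A method that satisfies (6) for $\varepsilon=\varepsilon_0$ with probability at least $1/2$ needs $N=\Omega(k^2b/\alpha)$ linear measurements of $H$.*

*Proof.* The density vanishes on the boundary of the cone. Integrating the vector field $H-\bar H$ by parts shows that the posterior mean of $\langle\nabla\Psi,H-\bar H\rangle$ is the dimension of the slice. This dimension is at least $dh-N$. By (7),
$$2\operatorname{tr}(\bar R\bar H)\ge2(\alpha k+\beta b+dh-N)\ge md-2\alpha b-2N.\tag{18}$$
Under the prior, integration by parts gives $\mathbb ER=I/2$ and $\mathbb E\operatorname{tr}H=2(\alpha k+\beta b+dh)$. Therefore
$$\mathbb E\operatorname{tr}Y\le d,\qquad\mathbb E\operatorname{tr}\bar H\le md.\tag{19}$$

Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $\bar H^{1/2}Y\bar H^{1/2}/m$. Lemma 5 gives $w_1\le4$ and $w_{b+1}\le1$. Let $Y_0$ be $Y$ with its largest eigenvalue replaced by zero. The nuclear norm satisfies $2\|XX'\|_*\le\|X\|_F^2+\|X'\|_F^2$. Together with interlacing, this gives
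$$\operatorname{tr}Y_0+\frac{\operatorname{tr}\bar H}m\ \ge\ 2\big\|Y_0^{1/2}(\bar H/m)^{1/2}\big\|_*\ \ge\ 2\sum_{i\ge2}\sqrt{w_i}\ \ge\ \frac2m\operatorname{tr}(Y\bar H)-8b.$$
Since $\|Y\|=\operatorname{tr}Y-\operatorname{tr}Y_0$ and $Y=2\bar R-2(1-\theta)\beta\bar T$, (18) and (19) imply
$$\mathbb E\|Y\|\le8b+\frac4m\Big(N+\alpha b+(1-\theta)\beta\,\mathbb E\operatorname{tr}(T\bar H)\Big).$$
By Lemma 4 and the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\operatorname{tr}(T\bar H)=\mathcal O(k\Xi)$. Also $1-\theta\le\alpha/h$. Hence
$$\mathbb E\|Y\|=\mathcal O(N/k+b).\tag{20}$$

With probability at least $0.4$, both (6) and (11) hold. Then $\|\hat x-x^*\|^2\le C^2\varepsilon_0\|x^*\|^2$. For small $\varepsilon_0$, we get $\|\hat x\|\ge\|x^*\|/2$ and $\|\hat x\|_H\le2\|x^*\|_H$. The unit vector $z:=\hat x/\|\hat x\|$, chosen arbitrarily if $\hat x=0$, then satisfies
$$z^TH^{-1}z\ge1/(z^THz)\ge\Xi/(16C).$$
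This vector is determined by the seed and the answers, and $Y\succeq\beta\,\overline{H^{-1}}$. Hence
$$\mathbb E\|Y\|\ge\beta\,\mathbb E[z^TH^{-1}z]=\Omega(bk/\alpha).$$
For $k/\alpha\ge r_0$ large enough, comparison with (20) proves the claim. ∎

#### 3.3.3 Lower Bounds and Complexity

**Theorem 3 (Lower bound for clusters).** *There are absolute constants $\kappa_0$, $\varepsilon_0$ and $c>0$ with the following property. Let all $\kappa_j\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. A method that is successful with probability at least $2/3$ on every $f$ satisfying $\mathbf A_Q$ and $\mathbf A_C$ has*
$$N_f\ge c^J\sum_jn_jq_j.$$

*Proof.* After decreasing $c$, it suffices to prove $N_f\ge c^Jn_jq_j$ for each fixed $j$. At least one evaluation is needed to distinguish $r$ from $-r$, so we may assume $n_j\ge2r_0+1$. Put $\rho:=1/(4C_W)\le1$, and take $\kappa_0\ge1600$ with $\rho\sqrt{\kappa_0}\ge2r_0$.

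**Parameters.** Let $k:=n_j$ if $j<J$, and $k:=n_J-1$ otherwise. Put
$$\alpha:=\max\{2,\lceil k/(\rho\sqrt{\kappa_j})\rceil\}.$$
Then $\alpha\le k/r_0$ and $k/\alpha=\Omega(\min\{n_j,\sqrt{\kappa_j}\})$.

If $j=J$, take $(\beta,b)=(\alpha,1)$ and treat $H\sim\mathcal W_d(d+2\alpha+1)$ as one block.

If $j<J$, take $\beta=2$. For $i=J,\dots,j+1$, define
$$t_i:=\sum_{l>i}b_l,\qquad b_i:=\min\{n_i,\lfloor\rho\sqrt{\kappa_i}(1+t_i)\rfloor\}\ge1.$$
Induction using (2) gives $1+\sum_{i>j}b_i\ge(\rho/2)^Js_{j+1}$. Put $b:=\min\{\alpha,\sum_{i>j}b_i\}$. Decrease $b_{j+1}$, then $b_{j+2}$, and so on, until the sizes sum to $b$. This leaves $t_i$ unchanged for every nonempty block. Partition $H$ into the block $A$, indexed by $j$, followed by the nonempty blocks of sizes $b_i$.

In both cases, $k^2b/\alpha=\Omega\big((\rho/2)^Jn_jq_j\big)$.

**Spectrum.** Write $H=U^T\operatorname{diag}(M_i)U$, with $U$ block upper triangular with identity diagonal blocks. Repeating the change of variables in (10) shows that each $M_i$ is Wishart. Let $\nu_i$ be its degrees of freedom, and let $p_i$ be $\nu_i$ minus its order. For $i>j$ we have $p_i=t_i+5$, and these values are distinct. Our choices give $\nu_i/p_i\le2\rho\sqrt{\kappa_i}$ for every block.

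Put $\delta_i^2:=u_i/(2C_W\nu_i)$. By (W2), with probability at least $0.99$, every $\delta_i^2M_i$ has spectrum in $[2l_i,u_i/2]$.

The off-diagonal part of block row $i$ of $U$ is $M_i^{-1/2}$ times an independent Gaussian matrix with fewer than $p_i$ columns. Since $\mathbb EM_i^{-1}=I/(p_i-1)$, we get $\mathbb E\|U-I\|_F^2\le n$. For $l>i$, the separation in $\mathbf A_C$ and the bound $\nu_i/\nu_l\le n$ give $\delta_l^2/\delta_i^2\le1/(\kappa_0n)$. With $D:=\operatorname{diag}(\delta_iI)$ and $\tilde U:=D^{-1}UD$, it follows that $\|\tilde U-I\|\le1/4$ with probability at least $0.99$. Now
$$DHD=\tilde U^T\operatorname{diag}(\delta_i^2M_i)\,\tilde U.$$
By the min–max principle, this congruence changes each ordered eigenvalue by a factor of at most $2$. Thus block $i$ contributes eigenvalues in $[l_i,u_i]$.

**Reduction.** Use the Hessian $DHD$ and the linear term $De_d$. Fill the unused places in all clusters with a known diagonal block whose linear term is zero. The resulting function satisfies $\mathbf A_C$ with probability at least $0.98$.

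The matrix $D$ is known, and (6) is invariant under linear changes of variables. Discarding the extra coordinates cannot increase the error. The method therefore solves the instance of Proposition 1 with probability above $1/2$, so $N_f=\Omega(k^2b/\alpha)$. ∎

**Corollary 2 (Complexity with outliers).** *Let $a+b\le n/2$, $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $\min\{\lambda_+/L,\ \mu/\lambda_-\}\ge\kappa_0n^4$. A method that is successful with probability at least $2/3$ under $\mathbf A_Q$ and $\mathbf A_O$ has*
$$N_f=\Omega\big(\min\{n^2,\ a^2+n(b+1)\sqrt\kappa\}\big).$$
*Together with Theorem 1, this proves (1).*

*Proof.* Apply Theorem 3 with $a$ eigenvalues in $[n^2L,\kappa_0n^4L]$, $n-a-b$ in $[\mu,L]$, and $b$ in $[\mu/(\kappa_0n^4),\mu/n^2]$, omitting empty clusters. The corresponding values in (2) are $a$, $\min\{n-a-b,(b+1)\sqrt\kappa\}$ and $b$. ∎

This bound applies in particular to `DAES` and to every `MAES`.

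**Remark 1.** Under the hypotheses of Theorems 2 and 3, the gradient complexity is $\tilde\Theta(\sum_jq_j)$. A gradient of the instance for cluster $j$ consists of at most $2n_j$ linear measurements, which gives the lower bound. Algorithm 1 without compression and without line 1 uses $\tilde{\mathcal O}(s_1)$ products with $H$, by Appendix A.6.

We finally compare optimization with learning a transformation matrix.

**Proposition 2 (Cost of learning short axes).** *Let $1\le a\le n/2$, and let $\Lambda$ exceed an absolute constant. Consider $H_P:=I+\Lambda P$ for orthogonal projectors $P$ of rank $a$. Suppose that a method sees $N$ values of $w$ bits each. Suppose that, for every $P$, it returns with probability at least $2/3$ an invertible $X$ with $\operatorname{cond}(X^TH_PX)\le\sqrt\Lambda$. Then $N=\Omega(an\log\Lambda/w)$.*

*Proof.* There are at least $(c\Lambda^{1/4})^{a(n-a)}$ such projectors at pairwise operator distance above $\Lambda^{-1/4}$ [19]. For two of them, the ratio $x^TH_{P'}x/x^TH_Px$ exceeds $\sqrt\Lambda$ somewhere on $\ker P$, and is below $1/\sqrt\Lambda$ somewhere on $\ker P'$. So no $X$ serves both. For each seed there are at most $2^{wN}$ outputs, and averaging over the projectors proves the claim. ∎

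Take $a=\lfloor\sqrt n\rfloor$, $\Lambda=n$, $f(0)=0$, $\|x^*\|\le1$ and $w=C\log n$. Learning the matrix then takes $\Omega(n^{3/2})$ evaluations. With the same oracle, Theorem 1 reaches inverse-polynomial error in $\tilde{\mathcal O}(n)$ evaluations.

**Table 1.** Evaluation complexity with outliers, below the cap $n^2$. Lower bounds hold in their stated parameter ranges.

| Source | Bound |
|---|---|
| Conjugate gradients [7] with finite differences | $\tilde{\mathcal O}(na+n(b+1)\sqrt\kappa)$ |
| Yue et al. [6] | $\tilde{\mathcal O}\big(\operatorname{tr}(H^{1/2})/\sqrt{\lambda_{\min}(H)}\big)$ |
| Dorn et al. [10], applied blockwise | $\Omega(a^2+b^2+n\sqrt\kappa)$ |
| Theorem 1 and Corollary 2 | $\tilde\Theta(a^2+n(b+1)\sqrt\kappa)$ |

## 4 Conclusion

For the quadratic classes studied here, short and long axes have different prices. Short axes can be handled with polynomially fewer evaluations than are needed to learn them. Each long axis costs of order $n\sqrt\kappa$ evaluations in the worst case, up to the cap $n^2$, whether or not a matrix is adapted. Formula (3) extends this to separated clusters. Our results do not determine the complexity for clusters without gaps, or for convex functions that satisfy only an upper curvature bound.

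## Appendix A. Proofs of the Upper Bounds

We use standard singular value bounds for Gaussian matrices [13, 20]. With any prescribed constant probability, an $n\times b$ Gaussian matrix with $b\le n$ has norm $\mathcal O(\sqrt n)$, and the inverse of a $b\times b$ one has norm $\mathcal O(\sqrt b)$. Similarly, for a fixed $n\times k$ matrix $U$ with orthonormal columns and $C_0k\le m\le n$,
$$\frac m{2n}I\preceq U^TWW^TU\preceq\frac{2m}nI.\tag{21}$$

Let $\Pi$ be the $H$-orthogonal projector onto the range of $W$, and put $\Sigma:=H(I-\Pi)$. Then $x^T\Sigma x=\min_\xi\|x+W\xi\|_H^2$.

### A.1 Proof of Lemma 1

Scale to $\gamma=1$, and let $U$ contain the top $a+1$ eigenvectors. The choice $\xi=-(U^TW)^+U^Tx$ makes $x+W\xi$ orthogonal to $U$. By (21), $\Sigma\preceq4I+(8n/m)UU^T$. Hence $\|\Sigma\|=\mathcal O(n/m)$ and $\operatorname{tr}\Sigma=\mathcal O(n)$.

Let $e$ be an error with $\Pi e=0$. Put $g:=He$, $v:=Z_tZ_t^Tg/m$ and $\eta:=m/(C_1n)$. The steps $F_t,F_0$ produce $e'=(I-\Pi)(e-\eta v)$. Gaussian moments give $\mathbb Ev=g$ and
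$$\mathbb E\,v^T\Sigma v=(1+1/m)\,g^T\Sigma g+\|g\|^2\operatorname{tr}\Sigma/m\le\|g\|^2/\eta.$$
Since $\|g\|^2\ge\|e\|_H^2$,
$$\mathbb E\|e'\|_H^2=\|e\|_H^2-2\eta\|g\|^2+\eta^2\,\mathbb E\,v^T\Sigma v\le(1-\eta)\|e\|_H^2.\tag{22}$$
Summing over an $H$-orthonormal basis gives $\mathbb E\|E\|_H^2\le n^{1-C_2/C_1}$. Markov's inequality yields $\|E\|_H\le1/2$. There are $\mathcal O((n/m)\log n)$ steps of $m$ probes each. ∎

### A.2 Proof of Lemma 2

The Chebyshev factor has modulus at most $1$ on $[0,1]$ and at most $2e^{-p/\sqrt\kappa}$ on $[1/\kappa,1]$. The other factor has modulus at most $e^{-k/C}$ on $[t/C,t]$ and at most $t^{-k}$ on $[0,1]$. Thus $|\pi|\le\eta:=(nK)^{-C'}$ on the given intervals, with $C'$ as large as we wish.

Let $V$ contain $b$ $H$-orthonormal eigenvectors of $BH$, including the exceptional ones. Given $x$, put $\xi:=(V^THG)^{-1}V^THx$. Then $x-G\xi$ is $H$-orthogonal to $V$. The second step minimizes the error over the range of $\pi(BH)G$, so
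$$\|Ex\|_H\le\|\pi(BH)(x-G\xi)\|_H\le\eta\big(\|x\|_H+\|G\xi\|_H\big).\tag{23}$$
The matrix $V^THG$ is $(V^TH^2V)^{1/2}$ times a square Gaussian matrix, and $V^TH^2V\succeq\lambda_{\min}(H)I$. Hence $\|G\xi\|_H=\mathcal O(n\sqrt K)\|x\|_H$ for all $x$, and $\|E\|_H\le1/4$. The counts follow from the construction. ∎

### A.3 Proof of Lemma 3

Scale to $\gamma=1$. Then $H\asymp U\Lambda U^T+I$, where $\Lambda$ holds the $k$ large eigenvalues. Put $X:=U^TW$. We have $H_W\asymp X^T\Lambda X+I$, so (21) gives the assertion on its eigenvalues.

For $x$ orthogonal to $W$, put $y:=U^Tx$. Minimizing over $\xi$ gives
$$x^T\Sigma x\asymp\|x\|^2+y^T(\Lambda^{-1}+XX^T)^{-1}y\asymp\|x\|^2+\frac nm\|U^Tx\|^2.$$
Moreover, $U^T(I-WW^T)U\succeq I/2$. Thus the nonzero eigenvalues of $\Sigma$ have order $1$ or $n/m$.

Let $B_0$ be (5) with $F=H_W^{-1}$. Then $B_0H=\Pi+(m/n)(I-\Pi)\Sigma$. Its eigenvalues are $1$ on the range of $W$, and $m/n$ times the nonzero eigenvalues of $\Sigma$ on the $H$-orthogonal complement. They therefore have order $1$ or $m/n$.

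In particular, $\lambda_{\min}(B_0)=\Omega(1/(nK))$. Since $\|B-B_0\|=\mathcal O(K^2)\|F-H_W^{-1}\|$, a large $C_5$ gives $B\asymp B_0$. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 1

The solver of Lemma 1 satisfies $\frac34(H+LI)^{-1}\preceq B\preceq(H+LI)^{-1}$. Thus $BH$ has spectrum in $(0,1]$, with at most $b$ eigenvalues below $1/(4\kappa)$. Lemma 2 applies with $\deg\pi=\mathcal O(\sqrt\kappa\log(nK))$. Adding the setups and $\mathcal O(\log\varepsilon^{-1})$ applications gives the bound for exact values.

For noise, scale to $\lambda_-=1$. The error in $r$ moves the minimizer by at most $\sqrt n\,\omega$ in the $H$-norm, which accounts for the additive term. A probe has error at most $\omega\|y\|\|z\|$. Call an error *negligible* if it is at most $\omega(nK)^{\mathcal O(1)}$ times the norm of the input.

All inverted matrices are formed in orthonormal bases, so they dominate $I$ and their computed inverses have negligible error. Each step therefore has negligible local error while the iterates remain polynomially bounded.

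In the mutation phase, a local error is multiplied by a product of consecutive factors of $E^*E$. By (22), Markov's inequality and a union bound, all these products have norm $(nK)^{\mathcal O(1)}$ with probability at least $0.99$. Induction over the steps shows that the iterates remain bounded and that $B$ is applied with negligible error.

Run the Chebyshev iteration by its three-term recurrence. An error at step $i$ reaches step $j$ multiplied by
$$U_{j-i}(y(BH))\,T_i(y(0))/T_j(y(0)),$$
where $U_l$ is the Chebyshev polynomial of the second kind. On $[-1,y(0)]$ we have $|U_l|\le(l+1)T_l(y(0))$. Also $T_lT_i\le T_{l+i}$ at $y(0)$. The multiplier thus has $H$-norm at most $p+1$, and the same induction shows that this iteration has negligible error.

Since $\xi$ in (23) is polynomially bounded, (23) holds for the computed range up to a negligible term. The final solver is therefore applied with negligible error. Each outer step at least halves the error, up to a negligible multiple of $\|x^*\|$. The bound on $\omega$ completes the proof. ∎

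### A.5 Proof of Corollary 1

Central differences with a sufficiently small radius give probes of $H$, and the gradient $g$ at any point, to any prescribed accuracy. By Appendix A.4, we can compute $v$ with $\|v-H^{-1}g\|_H^2\le\frac12\|g\|_{H^{-1}}^2+\delta'$, for any prescribed $\delta'>0$. Then
$$f(x)-f(x-v/\tau)\ge\frac{\|g\|^2_{H^{-1}}-\|v-H^{-1}g\|_H^2}{2\tau}\ge\frac{f(x)-\min f}{2\tau^2}-\frac{\delta'}{2\tau}.$$
Take $\delta'=\delta/\tau$, and perform $\mathcal O(\tau^2\log\varepsilon^{-1})$ such steps after a single setup. ∎

### A.6 Proof of Theorem 2

Downward induction with Lemma 3 shows that $d_j=\mathcal O(m_j)$. It also shows that, up to constant factors, the spectrum of $H_j$ consists of $\sigma_j$ times the first $j$ clusters and, for $j<J$, further eigenvalues equal to $\sigma_{j+1}u_{j+1}$. The gap required by Lemma 3 follows from $l_{j-1}\ge n^2u_j$.

The eigenvalues of $BH_j$ in line 3 are therefore of three kinds:

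- the higher clusters give eigenvalues of order $1$;
- cluster $j$ gives $n_j$ eigenvalues in $[\Omega(1/\kappa_j),1]$;
- the rest have the known order $t=\sigma_{j+1}u_{j+1}/(\sigma_ju_j)\in[1/K,1]$.

Both choices in line 3 thus satisfy the hypotheses of Lemma 2. Give each phase failure probability at most $1/(10J)$.

Suppose that the solver at level $j$ is applied $\tilde{\mathcal O}(s_{j+1})$ times, as is true for $j=J$. Including setup, Lemma 2 calls $B$ at most $\tilde{\mathcal O}(\sqrt{\kappa_j}\,s_{j+1})$ times if $q_j<n_j$, and $\tilde{\mathcal O}(n_j+s_{j+1})$ times otherwise. Both counts are $\tilde{\mathcal O}(s_j)$. By Lemma 3, level $j-1$ is applied $\tilde{\mathcal O}(s_j)$ times, and level $j$ itself uses $\tilde{\mathcal O}(m_js_j)$ probes. Taking line 1 into account, the total is
$$\tilde{\mathcal O}\Big(\sum_jm_j\min\{m_j,s_j\}\Big).$$
For each $j$, choose $i\le j$ with $n_i$ largest. Then $m_j\le Jn_i$ and $s_j\le s_i$, while (2) gives $\min\{n_i,s_i\}\le2q_i$. Each term is at most $2J^2n_iq_i$. ∎

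## References

1. M. Kimiaei, M. Yousefi. A direction adaptation evolution strategy for noisy derivative-free optimization. arXiv:2607.10416 (2026).
2. H.-G. Beyer, B. Sendhoff. Simplify your covariance matrix adaptation evolution strategy. IEEE Trans. Evol. Comput. 21 (2017).
3. N. Hansen. The CMA evolution strategy: a tutorial. arXiv:1604.00772 (2016).
4. I. Loshchilov, T. Glasmachers, H.-G. Beyer. Large scale black-box optimization by limited-memory matrix adaptation. IEEE Trans. Evol. Comput. 23 (2019).
5. Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math. 17 (2017).
6. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753 (2023).
7. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. 48 (1986).
8. M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724 (2025).
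9. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT (2020).
10. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026).
11. R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal. 24 (1987).
12. J. Mandel. Balancing domain decomposition. Commun. Numer. Methods Eng. 9 (1993).
13. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Rev. 53 (2011).
14. J. Lok, E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. Preprint (2025).
15. R. J. Muirhead. Aspects of Multivariate Statistical Theory. Wiley (1982).
16. A. Hassairi, S. Lajmi. Riesz exponential families on symmetric cones. J. Theoret. Probab. 14 (2001).
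17. H. Raufi. Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. Preprint (2013).
18. D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. Adv. Math. 351 (2019).
19. S. J. Szarek. Nets of Grassmann manifold and orthogonal group. Proc. Research Workshop on Banach Space Theory, Univ. of Iowa (1982).
20. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I (2001).
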